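# Online Switching of Sensor Networks Shrinks the Worst-Case Long-Run Target Radius of a Linear Robot by a Factor O(n), and This Order Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant robot with $n$ states has to stay near a target under bounded process and measurement noise. It is observed by sensor networks that it can switch on and off. We determine how much is gained by choosing the active sensors from the measured data instead of planning them in advance. Performance is the worst-case long-run radius of a Euclidean target. Both kinds of policy may use arbitrary deterministic nonlinear feedback that keeps the state and input bounded.

For every stabilizable robot and every constraint on the activations, planning loses at most a factor $O(n)$. The bound does not depend on the number of sensors, the noise levels or the time constants. It suffices to fix the schedule that the online policy would follow without noise and to redesign the controller. The order $n$ is sharp. We construct robots, with exponentially many sensors and a budget for each sensor, for which online switching holds a constant radius while every planned schedule needs radius $\Omega(n)$.

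**Index Terms:** Navigation, sensor scheduling, event-triggered switching, bounded noise, peak-to-peak control, corona theorem.

## I. Introduction

A robot that is localized by battery-powered sensors has to decide which of them to keep awake. It can follow a timetable, or it can react to what it has measured. A timetable lets the sensors sleep without listening for commands. Reacting needs a wake-up channel and makes energy use harder to predict, so one would like to know what it buys.

He, Hashemi and Johansson [1] studied a linear robot with bounded uncertainties that must enter target balls and dwell in them while switching among distributed sensor networks (DSNs). They gave an architecture and a sufficient condition on the target radius. They also raised the problem of choosing the active DSN in a timely way so as to balance resources against performance. Their analysis takes the sequence of DSNs as given.

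The classical results suggest that reacting is of little use. For linear quadratic Gaussian control, a schedule computed in advance is optimal [2]. For worst-case linear estimation over a symmetric convex set, adaptive measurements gain at most a factor two [3], [4]. There is a related negative result for event-triggered transmission under an energy-gain criterion [5]. Robust scheduling for estimation is treated in [6], and [7] surveys recent work on sparse schedules.

These results do not cover the tasks of [1], which constrain the amplitude of a controlled output. There, an estimation error can commit the robot to a corrective motion that outlasts the error, and such motions can add up. We are not aware of an earlier general bound on the value of online switching for this problem.

### Contributions

1. We give a test for a schedule that involves only open-loop recovery from unobserved noise. The noise-free schedule of every admissible online policy passes it (Lemma 1). Every schedule that passes it supports a causal controller whose tracking deviation is larger by at most a factor $O(n)$ (Theorem 1).

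2. We deduce that planning loses at most a factor $O(n)$ in long-run radius, for every stabilizable robot and every activation constraint (Theorem 2). For the planar robot simulated in [1], the factor is at most three.

3. We show that the factor can be $\Omega(n)$ (Theorem 3). Hence the constant bounds known for Gaussian control and for worst-case estimation do not extend to worst-case control.

The use of the zero-data run comes from information-based complexity [3], [4]. Theorem 1 is an amplitude counterpart of Arveson's distance formula [8], which concerns energy norms and has no loss. Its proof adapts Bourgain's idea of an analytic partition of unity subordinate to a weight [9], and uses the Hankel-operator estimate of Boyd and Doyle [10].

Section II states the problem. Section III constructs the planned architecture, and Section IV analyzes it. Section V treats two examples, and Section VI concludes. The longer proofs are in the Appendix.

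**Notations.** $\|\cdot\|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le\kappa b$ for an absolute constant $\kappa$, and $a\asymp b$ if also $b\lesssim a$. Constants in $O(\cdot)$ are absolute.

A *filter* is a summable matrix sequence $H=(H_k)_{k\in\mathbb Z}$. It acts by $(Hz)(t)=\sum_kH_kz(t-k)$ and has symbol $H(\zeta)=\sum_kH_k\zeta^k$. It is *causal* if $H_k=0$ for $k<0$. The part of a Fourier series with $k<0$ is $[H]_-$, and $[H]_+=H-[H]_-$. The conjugate transpose on the unit circle is $H^*$. The peak gain is
$$\|H\|_{\rm pk}=\sup_{\eta\text{ real},\ \|\eta\|=1}\ \sum_k\|\eta^{\mathsf T}H_k\|.$$
For real filters, this is the norm induced by $\sup_t\|z(t)\|$.

## II. Problem Formulation

### A. Motivating example

Consider a robot that holds its position in a work area. Coarse sensors watch it all the time, while accurate sensors can be afforded only occasionally. A natural rule wakes the accurate sensors when the robot approaches the edge of the area. A timetable cannot do this, and a worst-case disturbance can exploit its gaps. The question is how much larger the area must be if the rule is replaced by the best timetable with the same budget.

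### B. Model of the controlled robot

As in [1], the robot obeys
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad t\ge0,\tag{1}$$
where $x(t)\in\mathbb R^n$, $\|w(t)\|\le q_w$ and $\|x(0)-\bar x\|\le q_x$.

**Assumption 1.** The pair $(A,B)$ is stabilizable.

**Definition 1.** A task with radius $R$ and dwell time $\mathbb T$ is *accomplished* if $\|Dx(t)-c\|\le R$ at $\mathbb T+1$ consecutive instants. The matrix $D$ and the center $c$ are given.

### C. Model of sensor networks

There are $N$ sensors. At time $t$, those in a set $\sigma(t)$ are active and measure
$$y_i(t)=C_ix(t)+v_i(t),\qquad\|v_i(t)\|\le q_v.\tag{2}$$
The sequence $\sigma$ is the *schedule*. It must belong to a given set $\mathcal S$, which is arbitrary. For instance, $\mathcal S$ may require each $\sigma(t)$ to be a connected DSN from a list. It may also impose energy budgets or minimum times between switches.

**Assumption 2.** The measurements taken at time $t$ reach the robot before time $t+1$.

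The *uncertainty* is $\xi=(x(0)-\bar x,w,v)$. Its range $\Xi$ is convex and symmetric about zero.

**Definition 2.** A *policy* $\pi$ chooses $\sigma(t)$ and $u(t)$ as deterministic functions of the measurements taken before $t$. It is *planned* if its schedule does not depend on the measurements. It is *admissible* if its schedule is in $\mathcal S$ for every $\xi$, and if $x$ and $u$ are bounded uniformly in $t$ and $\xi$. Its *radius* is
$$R(\pi)=\limsup_{t\to\infty}\ \sup_{\xi\in\Xi}\|Dx(t)-c\|.$$

A policy accomplishes every task of radius greater than $R(\pi)$, whatever the dwell time, by a deadline known in advance.

### D. Problem of interest

Let $R_{\rm on}$ be the infimum of $R(\pi)$ over admissible policies, and $R_{\rm pl}$ the infimum over admissible planned policies. Clearly $R_{\rm on}\le R_{\rm pl}$. We address three questions.

1. How can an online policy be turned into a planned one? (Section III)
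2. How much can this enlarge the radius? (Theorems 1 and 2)
3. Can a better plan avoid the loss? (Theorem 3)

## III. Planned-Switching Architecture

### A. Choice of the schedule

Under a fixed schedule, deviations from a noise-free trajectory obey (1)–(2) with $\bar x=0$. We call this the *deviation system*. An uncertainty is *silent before $t$* if the deviation system with zero input produces only zero measurements before time $t$. Every uncertainty is silent before time $0$.

**Definition 3.** A schedule is *$R$-recoverable* if there are a constant $M$ and a bounded sequence $\varrho$, with $\limsup\varrho(s)\le R$, that have the following property. For every $t\ge0$ and every $\xi\in\Xi$ that is silent before $t$, some input with $u(0)=\dots=u(t)=0$ gives
$$\|Dx(s)\|\le\varrho(s),\qquad\|x(s)\|+\|u(s)\|\le M\qquad(s\ge0)$$
in the deviation system.

The recovering input may depend on all of $\xi$, including its future.

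**Lemma 1.** *Let $\pi$ be admissible, and let $\sigma^0$ be its schedule for $\xi=0$. Then $\sigma^0\in\mathcal S$, and $\sigma^0$ is $R(\pi)$-recoverable.*

*Proof.* Admissibility gives $\sigma^0\in\mathcal S$. Let $\xi$ be silent before $t$ under $\sigma^0$, and let $(x^\pm,u^\pm)$ be the runs of $\pi$ for $\pm\xi$. By induction on time, both runs activate the same sensors and obtain the same measurements as the noise-free run before $t$. Hence $u^+(s)=u^-(s)$ for $s\le t$.

The pair $\frac12(x^+-x^-,\,u^+-u^-)$ is a trajectory of the deviation system with uncertainty $\xi$. It meets Definition 3 with $\varrho(s)=\sup_\xi\|Dx(s)-c\|$, where the supremum is over the runs of $\pi$. ∎

### B. Filter bank

**Definition 4.** An output $z=D_xx+D_uu$ has *inner degree at most* $\nu\ge1$ if there are a gain $K$ with $A+BK$ Schur stable, an invertible matrix $S$, and a Blaschke product $b$ with $\nu$ zeros, such that
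$$U(\zeta)=\big[D_u+\zeta(D_x+D_uK)(I-\zeta(A+BK))^{-1}B\big]S$$
satisfies $U^*U=I$ and $bU^*$ is causal.

**Lemma 2.** *Under Assumption 1, the output $z=(Dx,\delta x,\delta u)$ has inner degree at most $n$ for every $\delta>0$.*

*Proof.* Let $X$ and $K$ be the stabilizing Riccati solution and the optimal gain for the cost $\sum_t\|z(t)\|^2$. Put $S=(\delta^2I+B^{\mathsf T}XB)^{-1/2}$ and $u=Kx+S\mu$. Without noise, completion of squares gives
$$\|z(t)\|^2+x(t+1)^{\mathsf T}Xx(t+1)-x(t)^{\mathsf T}Xx(t)=\|\mu(t)\|^2.$$
Summing shows that $U$ is an isometry on square-summable signals, so $U^*U=I$.

The entries of $U$ have denominator $\det(I-\zeta(A+BK))$ and numerators of degree at most $n$. Hence one can take
$$b(\zeta)=\frac{\det(\zeta I-A-BK)}{\det(I-\zeta(A+BK))}.\qquad∎$$

The next lemma is the main technical step.

**Lemma 3.** *For $U$ as in Definition 4, one has $\|UU^*\|_{\rm pk}\le4\nu+1$. Moreover, there are finitely many real filters $\varphi_l$ and $r_l$ such that each $\varphi_l$ and each $r_lU$ is causal, and*
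$$U^*=\sum_l\varphi_lr_l,\qquad\sum_l\|U\varphi_l\|_{\rm pk}\|r_l\|_{\rm pk}\lesssim\nu.\tag{3}$$

*Proof.* See Appendix B. ∎

**Remark 1.** With the single pair $\varphi=I$, $r=U^*$, the estimate of [10] gives only $O(\nu^2)$. The filters in (3) separate time scales, so that an estimation error on one scale provokes a response mainly on that scale.

### C. Feedback controller

We work in the deviation system and extend its signals by zero to negative times. With $\mu=S^{-1}(u-Kx)$, the output is
$$z=U\mu+z_\xi,$$
where $z_\xi$ is the bounded response to the uncertainty when $\mu=0$. Define
$$h_l=(r_lU)\mu+r_lz_\xi.\tag{4}$$
If $\mu$ is bounded, then $h_l=r_lz$. Since $r_lU$ is causal, $h_l(t)$ is a linear function of $\xi$ and $u(0),\dots,u(t)$. Later inputs cannot change it.

**Algorithm 1: Feedback under a planned schedule.** Set $\hat\xi_t=0$ and $\hat h_l(t)=0$ for $t<0$. At each time $t\ge0$:

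1. Activate the sensors in $\sigma(t)$.
2. Choose any $\hat\xi_t\in\Xi$ that is consistent with the inputs and measurements before $t$.
3. Let $\hat h_l(t)$ be the value of $h_l(t)$ computed from $\hat\xi_t$ and the inputs $u(0),\dots,u(t)$.
4. Choose $u(t)$ so that $\sum_l(\varphi_l\hat h_l)(t)=0$.

By (3), $\sum_l\varphi_l(r_lU)=I$, and all these factors are causal. The coefficient of $u(t)$ in Step 4 is therefore $S^{-1}$, so that step has a unique solution.

## IV. Performance Analysis

### A. Upper bounds of tracking deviation

**Theorem 1.** *Suppose Assumptions 1–2 hold and $\sigma$ is $R$-recoverable. For every $\epsilon>0$, Algorithm 1, applied to the output of Lemma 2 with small enough $\delta$, keeps the state and input of the deviation system uniformly bounded and gives*
$$\limsup_{t\to\infty}\sup_{\xi\in\Xi}\|Dx(t)\|\le\kappa nR+\epsilon,$$
*where $\kappa$ is an absolute constant. If $Dx$ itself has inner degree at most $\nu$, the algorithm applied to $z=Dx$ gives the bound $\kappa\nu R$.*

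*Proof.* By (3) and (4), $\sum_l\varphi_lh_l=\mu+U^*z_\xi$. Put $e_l=h_l-\hat h_l$. Step 4 yields
$$\mu=\sum_l\varphi_le_l-U^*z_\xi,\qquad z=\sum_lU\varphi_le_l+(I-UU^*)z_\xi.\tag{5}$$

Fix $t$. The uncertainty $\frac12(\xi-\hat\xi_t)$ belongs to $\Xi$ and is silent before $\max(t,0)$. Let $z^t$ be the output of a recovering trajectory for it. By linearity, $\frac12e_l(t)$ is the value of $h_l(t)$ for this uncertainty with zero input up to time $t$. The recovering trajectory has that input up to time $t$, and it is bounded. Hence
$$e_l(t)=2(r_lz^t)(t).\tag{6}$$

Next, let $z'$ be the output of a recovering trajectory for $\xi$ itself, from time $0$. Since $(I-UU^*)U=0$,
$$(I-UU^*)z_\xi=(I-UU^*)z'.\tag{7}$$

All the signals $z^t$ and $z'$ are bounded at time $s$ by $\varrho(s)+\delta M$. By (5) and (6), $\mu$ is uniformly bounded. So are $x$ and $u$, because $A+BK$ is stable. All filters are summable, so (5)–(7) give
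$$\limsup_{t\to\infty}\sup_\xi\|z(t)\|\le\Big(2\sum_l\|U\varphi_l\|_{\rm pk}\|r_l\|_{\rm pk}+\|I-UU^*\|_{\rm pk}\Big)(R+\delta M).\tag{8}$$
By Lemmas 2 and 3, the factor in parentheses is $O(n)$ uniformly in $\delta$. This proves the first claim. For $z=Dx$, the same argument applies with $\delta=0$ and g…60542 tokens truncated…ives $O(\nu)$. ∎

### B. Conditions of task accomplishment

**Theorem 2.** *Under Assumptions 1–2, for every set $\mathcal S$,*
$$R_{\rm on}\le R_{\rm pl}\le(1+\kappa n)R_{\rm on}.$$
*If $Dx$ has inner degree at most $\nu$, then $n$ may be replaced by $\nu$.*

*Proof.* Let $\pi$ be admissible, with noise-free run $(\sigma^0,x^0,u^0)$. Use the schedule $\sigma^0$. Subtract the noise-free measurements from the actual ones, run Algorithm 1 on the differences, and add its input to $u^0$.

By Lemma 1 and Theorem 1, this planned policy is admissible. Since $\limsup\|Dx^0(t)-c\|\le R(\pi)$, its radius is at most $(1+\kappa n)R(\pi)+\epsilon$. Take the infimum over $\pi$ and $\epsilon$. The bound in terms of $\nu$ follows in the same way. ∎

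**Remark 2.** The proofs use only that $\Xi$ is bounded, convex and symmetric, and that the data are linear and causal once the schedule is fixed. Theorems 1 and 2 therefore also hold if the robot receives delayed or linearly fused measurements, provided that the delays and weights are determined by the schedule so far.

The next result shows that no choice of plan or controller improves the order in Theorem 2.

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. For every sufficiently large $m$, there are a stabilizable robot with $n=4m$ states, a family of $2^m+m$ scalar sensors, and a target with $c=0$. Time is divided into frames of a fixed length $T$, and $\mathcal S$ limits the number of activations of each sensor in each frame. For this system:*

*(i) some admissible policy ensures $\|Dx(t)\|\le\kappa_0$ for all $t$ and $\xi$;*

*(ii) for every planned policy with schedule in $\mathcal S$, some $\xi$ causes $\|Dx(t)\|>m/500$ at least once in every frame.*

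*Thus $R_{\rm on}\le\kappa_0$ and $R_{\rm pl}\ge n/2000$. No such planned policy can guarantee a task of radius $n/2000$ and dwell time $2T$.*

*Proof.* The system is constructed in Section V-B and analyzed in Appendix C. ∎

## V. Examples

### A. A planar robot

Each axis of the robot simulated in [1] obeys $x_1^+=x_1+T_sx_2$ and $x_2^+=x_2+T_su$ without noise, where $T_s$ is the sampling time. The target constrains the positions. The feedback
$$u=(\mu-x_1-2T_sx_2)/T_s^2$$
is stabilizing and gives $U=\zeta^2I$.

With the single pair $\varphi=I$, $r=U^*$, the factor in (8) equals two. Hence $R_{\rm pl}\le3R_{\rm on}$ for every family of sensors and every activation constraint.

### B. A robot that needs online switching

Let $m$ be large, and put
$$J=m^3,\qquad\tau_j=(4J)^{2j},\qquad\varepsilon_j=1/\tau_j,\qquad q_w=e^{-2J},\qquad q_v=1,\qquad x(0)=0.$$
The robot has levels $j=1,\dots,m$, with level 1 the fastest. Apart from process noise, level $j$ obeys
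$$
\begin{aligned}
x_{j1}^+&=u_j,\\
x_{j2}^+&=x_{j2}+\varepsilon_j(x_{j1}-x_{j2}),\\
x_{j3}^+&=x_{j3}+\varepsilon_jp_j,\qquad p_j:=x_{j2}-x_{j3},\\
s_j^+&=(1+\varepsilon_j)s_j+\varepsilon_jp_j.
\end{aligned}\tag{9}
$$
The target output is $Dx=\big(\sum_jp_j,\ x/m\big)$. Each unstable state $s_j$ must be corrected through $p_j$, and these corrections add up in the output.

For level $j$, divide time into *epochs* of length $\tau_j$, *sessions* of length $J\tau_j$, and *windows* of length $4J\tau_j$. All these partitions start at time zero and are nested. A frame is a window of level $m$, so $T=4J\tau_m$.

For each $\beta\in\{-1,1\}^m$, a *coarse* sensor measures $\beta^{\mathsf T}s+v_\beta$. Coarse sensors may always be active. For each $j$, a *fine* sensor measures $s_j/q_w+v_j$. It may be activated at most $T/(16J\tau_j)$ times per frame.

For large $m$, each level has a *pulse*. This is an input over one epoch that steers (9) from $(0,0,0,1)$ to zero, with input and states of size $O(1)$. To see this, note that the last three equations of (9) are the Euler discretization of
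$$\dot x_2=x_1-x_2,\qquad\dot x_3=x_2-x_3,\qquad\dot s=s+x_2-x_3.$$
With $x_1$ as input, the controllability matrix has determinant one. The normalized discrete Gramians over one epoch converge to the positive definite continuous Gramian, even when $x_1$ must vanish at the two endpoints. The minimum-energy steering inputs are therefore uniformly bounded. In particular, the robot is stabilizable.

Let $\bar p_j$ be the noise-free response of $p_j$ to the applied inputs, and let $\bar p=\sum_j\bar p_j$. The robot knows $\bar p(t)$ by time $t-1$.

**Algorithm 2: Event-triggered activation with threshold $\Lambda$.**

1. At each time, read all coarse sensors and choose a vector $\hat s(t)$ consistent with them. Then $\|\hat s(t)-s(t)\|_1\le2$.
2. If a session of level $j$ starts at $t_0>0$ and $|\bar p(t_0)|\ge\Lambda$, activate fine sensor $j$ at time $t_0-1$. Call such a session *fine*, and every other session *coarse*.
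3. During each epoch of level $j$, apply $\alpha_j$ times the pulse, with $\alpha_j$ chosen as follows.
   - In a coarse session, propagate each value $\hat s_j(t)$ of the preceding epoch to the present time, using (9) and $\bar p_j$. Let $\alpha_j$ be the average of the results. At time zero, take $\alpha_j=0$.
   - In the first epoch of a fine session, let $\alpha_j$ be the propagated estimate from the fine sensor. In its other epochs, take $\alpha_j=0$.

**Remark 3.** The coarse sensors can be replaced by one vector sensor $y=s+v$ with $\|v\|\le1$. Then $\|\hat s-s\|_1\le\sqrt m$ for $\hat s=y$. The proof of Theorem 3 gives radius $O(\sqrt m)$ in (i), and (ii) is unchanged. Thus $m+1$ sensors already give a ratio $\Omega(\sqrt n)$.

## VI. Conclusions

For stabilizable linear robots with $n$ states and bounded noise, the largest factor by which online sensor switching can reduce the long-run radius of a Euclidean target is $\Theta(n)$. The upper bound depends only on the controlled dynamics and the target output.

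Algorithm 1 solves a convex feasibility problem of growing size, so it is not an optimization-free implementation in the sense of [1]. We have not optimized the constants. The exact order with polynomially many sensors lies between $\sqrt n$ and $n$ and is not determined here.

## Appendix

### A. Useful lemmas

For $a$ in the unit disc, $P_a$ is harmonic measure on the circle. The arc $I_a$ has length $2\pi(1-|a|)$ and center $a/|a|$, and $I_0$ is the whole circle. On the circle, primes denote angular derivatives, and $\|\cdot\|_2$ refers to normalized length. We use the following published facts.

**(F1) Rational Bernstein inequality [11].** Let $b$ be a finite Blaschke product. If $f$ and $b\bar f$ belong to $H^\infty$, then $|f'|\le|b'|\,\|f\|_\infty$ on the circle. These $f$ are the rational functions with the denominator of $b$ and numerator degree at most $\deg b$.

**(F2) Maximal functions [12], [13, Ch. VI].** Let $\mathcal M$ be the uncentered maximal operator on the circle, which is bounded on $L^2$. For a nonzero integrable $v\ge0$ and an arc $I$, let $m_I(v)$ be the supremum of the averages of $v$ over arcs containing $I$.

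Then $\mathcal Mv\ge m_I(v)$ on $I$, and the average of $(\mathcal Mv/m_I(v))^{1/2}$ over $I$ is $O(1)$. Hence $\|\log\mathcal Mv\|_{\rm BMO}\lesssim1$ and
$$\int\big|\log\mathcal Mv-\log m_{I_a}(v)\big|\,dP_a\lesssim1.$$

**(F3) Regularized distance [14, Ch. VI].** Outside a closed planar set, there is a smooth function $d$ comparable to the distance from that set, with $|\nabla d|\lesssim1$ and $|\nabla^2d|\lesssim1/d$.

**(F4) Corona theorem [15].** Suppose $f_j\in H^\infty$ and $0<\gamma\le\sum_j|f_j|^2\le1$ in the disc. Then there are $g_j\in H^\infty$ with $\sum_jf_jg_j=1$ and $\sum_j|g_j|^2\le C(\gamma)$. The bound does not depend on the number of functions.

**(F5) Von Neumann's inequality [16].** If $V$ is a contraction on a Hilbert space and $g$ is a polynomial, then $\|g(V)\|\le\sup_{|\zeta|\le1}|g(\zeta)|$.

Below, $b$ has zeros $a_1,\dots,a_\nu$, and $\Omega=\{a:|a|<1,\ |b(a)|\le\frac12\}$. On the circle,
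$$|b'(\theta)|=\sum_i\frac{1-|a_i|^2}{|e^{\mathrm i\theta}-a_i|^2},\qquad\int|b'|\,d\theta=2\pi\nu.\tag{10}$$

**Lemma 4.** *There are weights $\omega_0,\omega_1$ on the circle and positive numbers $\omega_i[a]$ with the following properties.*

*(a) $\|\log\omega_i\|_{\rm BMO}\lesssim1$ and $\int|\log(\omega_i/\omega_i[a])|\,dP_a\lesssim1$ for all $a$ in the disc.*

*(b) $\int\omega_0\,d\theta\lesssim\nu$ and $\omega_1\gtrsim1+|b'|$.*

*(c) $(1-|a|)^{-1}\lesssim\omega_1[a]\lesssim\omega_0[a]$ for $a\in\Omega$.*

*(d) There is a continuous $d\asymp1/\omega_1$ that vanishes only on a finite set. Elsewhere it is smooth, with $|d'|\lesssim1$ and $|d''|\lesssim1/d$.*

*Proof.* Let $E$ consist of the solutions of $b=1$ on the circle and the points $a_i/|a_i|$ with $a_i\ne0$. Thus $1\le|E|\le2\nu$. Let $\rho(\theta)$ be the arc distance to $E$, and let $G(\theta)$ be the length of the gap of $E$ containing $\theta$.

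On the arc of half-length $\rho(\theta)/2$ about $\theta$, each summand in (10) is at least a constant times its value at $\theta$. This arc contains no solution of $b=1$, so the integral of $|b'|$ over it is at most $2\pi$. Hence $|b'|\lesssim1/\rho$.

Define
$$v_0=(|b'|+1/G)^{1/2},\qquad v_1=\rho^{-1/2},\qquad\omega_i=(\mathcal Mv_i)^2,\qquad\omega_i[a]=m_{I_a}(v_i)^2.$$
Parts (a) and (b) follow from (F2), since $\int v_0^2\,d\theta\lesssim\nu$ and $\omega_1\ge1/\rho$.

For (c), the integral of $v_1$ over a full gap is $O(G^{1/2})$, which is at most a constant times the integral of $v_0$ there. An arc $I$ meets at most two partial gaps, and these contribute $O(|I|^{1/2})$. Therefore
$$\omega_1[a]\lesssim\omega_0[a]+(1-|a|)^{-1}.\tag{11}$$
The function $(1-|b(a)|^2)/(1-|a|^2)$ is the sum of the squared moduli of an orthonormal basis of $H^2\ominus bH^2$. Its logarithm is thus subharmonic, with boundary values $\log|b'|$. By (a) and $\omega_i\gtrsim|b'|$,
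$$\omega_i[a]\gtrsim\frac{1-|b(a)|^2}{1-|a|^2},\qquad i=0,1.$$
Together with (11), this proves (c).

For (d), let $\theta$ and $\vartheta$ be at arc distance $\ell$. If $\rho(\theta)\le2\ell$, then $1/\omega_1(\vartheta)\le3\ell$. Otherwise, consider an arc containing $\theta$. If its length is at most $\ell$, its $v_1$-average is at most $2v_1(\vartheta)$. If it is longer, it can be extended to contain $\vartheta$ by at most doubling its length. In all cases,
$$1/\omega_1(\vartheta)\le4/\omega_1(\theta)+3\ell.$$
It follows that $1/\omega_1(\theta)$ is comparable to the distance from $e^{\mathrm i\theta}$ to the set of points $(1+1/\omega_1(\vartheta))e^{\mathrm i\vartheta}$. Apply (F3) to the closure of that set and restrict to the circle. ∎

For a vector function on the circle and $\tau\ge1$, put
$$\|f\|_{(\tau)}^2=\tau\|f\|_2^2+\tau^{-1}\|f'\|_2^2=\sum_k(\tau+k^2/\tau)\|f_k\|^2.$$
The Cauchy–Schwarz inequality gives
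$$\sum_k\|f_k\|\lesssim\|f\|_{(\tau)}.\tag{12}$$

**Lemma 5.** *There are causal scalar filters $F_\tau$ and numbers $N_\tau$, indexed by finitely many $\tau\in\{2,4,8,\dots\}$, such that:*

*(a) $|b|^2+\sum_\tau|F_\tau|^4\asymp1$ in the disc;*

*(b) $\sum_\tau N_\tau\lesssim\nu$;*

*(c) $\|F_\tau f\|_{(\tau)}^2\lesssim N_\tau$ for every smooth vector function $f$ with $\|f\|\le1$ and $\|f'\|\le|b'|$ pointwise.*

*Proof.* Let $\chi_\tau$ and $\psi_\tau$ be outer functions with boundary moduli
$$|\chi_\tau|=\frac{\tau d}{1+\tau^2d^2},\qquad|\psi_\tau|=\min(1,\omega_0/\tau).$$
Set
$$F_\tau(\zeta)=\chi_\tau(\zeta)\,\psi_\tau\big((1-1/\tau)\zeta\big),\qquad N_\tau=\tau\|\psi_\tau\|_2^2.$$

*Part (a).* The sum of $|\chi_\tau|^2$ over dyadic $\tau$ is $O(1)$ on the circle, hence also in the disc. This gives the upper bound.

The lower bound needs proof only for $a\in\Omega$. Choose $\tau\asymp\omega_1[a]$. The Poisson formulas for $\log|\chi_\tau|$ and $\log|\psi_\tau|$, with Lemma 4(a) and (c), give $|\chi_\tau(a)|\gtrsim1$ and $|\psi_\tau(a)|\gtrsim1$.

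Also $1/\tau\lesssim1-|a|$, so $a$ and $(1-1/\tau)a$ are at bounded hyperbolic distance. Harnack's inequality for $-\log|\psi_\tau|\ge0$ now gives $|F_\tau(a)|\gtrsim1$. Since $\Omega$ is compact, finitely many $\tau$ suffice.

*Part (b).* Pointwise, $\sum_\tau\tau\min(1,\omega_0/\tau)^2\le4\omega_0$. Apply Lemma 4(b).

*Part (c).* Put $g=\log|\chi_\tau|=-\log\big(2\cosh\log(\tau d)\big)$. By Lemma 4,
$$\|g\|_{\rm BMO}\lesssim1,\qquad|g'|\lesssim1/d,\qquad|g''|\lesssim1/d^2.$$
Where $d>0$, the conjugate function $\tilde g$ has derivative
$$\tilde g'(\theta)=\frac1\pi\,{\rm p.v.}\!\int\frac{g(\theta)-g(\vartheta)}{|e^{\mathrm i\theta}-e^{\mathrm i\vartheta}|^2}\,d\vartheta.$$
Split the integral at distance $c_0d(\theta)$ from $\theta$, for a small absolute constant $c_0$. The inner part is $O(1/d)$ by the bound on $g''$. On the arc of half-length $2^kc_0d(\theta)$, the average of $|g-g(\theta)|$ is $O(k+1)$, by the BMO bound and the bound on $g'$. Summing over $k$ shows that the outer part is also $O(1/d)$.

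Consequently,
$$|\chi_\tau'|+|\chi_\tau||b'|\lesssim|\chi_\tau|/d\le\tau.$$
The function $\chi_\tau$ tends to zero at the zeros of $d$, so it is Lipschitz on the whole circle. Finally, $\psi_\tau((1-1/\tau)\,\cdot)$ has $L^2$ norm at most $\|\psi_\tau\|_2$, and its derivative has $L^2$ norm at most $\tau\|\psi_\tau\|_2$. The product rule proves (c). Taking $f=1$ and using (12) shows that $F_\tau$ is summable. ∎

### B. Proof of Lemma 3

**1) The gain of $UU^*$.** This is the argument of [10]. Let $f=\eta^{\mathsf T}UU^*$ with $\|\eta\|=1$. Then $\|f\|\le1$ pointwise, and both $bf$ and $b\bar f$ are causal.

The Hankel operator $g\mapsto[fg]_-$ on scalar $H^2$ has norm at most one and vanishes on $bH^2$. Its rank, and hence its trace norm, is at most $\nu$. Pair the orthonormal inputs $\zeta^j$, $j\ge0$, with the orthonormal outputs $\zeta^{-j-1}\eta_j$, for suitably chosen unit vectors $\eta_j$. This gives $\sum_j\|f_{-2j-1}\|\le\nu$.

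Using $\zeta^{-j-2}\eta_j$ bounds the even negative indices. Using $\bar f$ bounds the positive indices. Thus $\sum_k\|f_k\|\le4\nu+1$.

**2) The decomposition.** By Lemma 5(a) and (F4), there are $g_0,g_\tau\in H^\infty$, all of norm $O(1)$, with
$$g_0b+\sum_\tau g_\tau F_\tau^2=1.\tag{13}$$
Define
$$\varphi_\tau=F_\tau I,\qquad r_\tau=[g_\tau F_\tau U^*]_-,\qquad\varphi_0=U^*-\sum_\tau F_\tau r_\tau,\qquad r_0=I.$$
The identity in (3) holds by definition. The required causality follows from
$$r_\tau U=g_\tau F_\tau I-[g_\tau F_\tau U^*]_+U$$
and, by (13), from
$$\varphi_0=g_0bU^*+\sum_\tau F_\tau[g_\tau F_\tau U^*]_+.$$

**3) The norm bound.** Applying (F1) to scalar pairings of $U$ gives $\|U'\|\le|b'|$. Lemma 5(c) therefore applies to $\eta^{\mathsf T}U$ and to $\eta^{\mathsf T}U^*$. By (12),
$$\|U\varphi_\tau\|_{\rm pk}\lesssim N_\tau^{1/2}.$$

On sequences supported on $k<0$, the map $f\mapsto[\zeta f]_-$ is a contraction for $\|\cdot\|_{(\tau)}$. By (F5), extended to $H^\infty$ through Fejér means and Fatou's lemma,
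$$\|[g_\tau f]_-\|_{(\tau)}\le\|g_\tau\|_\infty\,\|[f]_-\|_{(\tau)}.$$
Taking $f=F_\tau\eta^{\mathsf T}U^*$ and using (12) gives $\|r_\tau\|_{\rm pk}\lesssim N_\tau^{1/2}$. In particular, $r_\tau$ and $\varphi_0$ are summable.

By Lemma 5(b), the pairs indexed by $\tau$ contribute $O(\nu)$ to (3). So does the remaining pair, because
$$U\varphi_0=UU^*-\sum_\tau U\varphi_\tau r_\tau.$$

Finally, split the Fourier coefficients of each filter into real and imaginary parts, and take the real part of the identity in (3). Since $U$ has real coefficients, this preserves the causality conditions and at most doubles the bound. ∎

### C. Proof of Theorem 3

Throughout, $m$ is sufficiently large. Implied constants do not depend on $\Lambda$.

**1) Pulse amplitudes under Algorithm 2.** The first three states of level $j$ differ from their noise-free values by $O(q_w\tau_j)$. Hence
$$s_j^+=(1+\varepsilon_j)s_j+\varepsilon_j\bar p_j+O(q_w).$$
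Over one session, the process noise and the error of a fine measurement change $s_j$ by $O(q_w\tau_me^J)$. This is at most $1/m$, since $\log\tau_m=O(m\log m)$ and $J=m^3$.

Let $E_{j,k}\le2$ be the average of $|\hat s_j-s_j|$ over epoch $k$ of level $j$, with $E_{j,k}=0$ for $k<0$. A coarse estimate at the start of epoch $k$ has error $O(E_{j,k-1}+1/m)$. The pulse cancels the estimated state, so $s_j$ satisfies the same bound at the end of that epoch. In a fine session, $s_j=O(1/m)$ from the end of the first epoch onward.

The amplitude in epoch $k$ therefore satisfies
$$|\alpha_{j,k}|\lesssim E_{j,k-1}+E_{j,k-2}+1/m.\tag{14}$$
In a fine session that follows a fine session, all amplitudes are $O(1/m)$. In all sessions, each state and input coordinate is $O(1)$, and $\bar p_j$ changes by $O(\varepsilon_j)$ per step.

**2) The activation budget.** Since $\|\hat s-s\|_1\le2$, (14) shows that the time average of $\sum_i|\alpha_i|$ over any frame is $O(1)$.

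At the end $t_0$ of a session of level $j$, we have $\bar p_i(t_0)=0$ for $i\le j$. Thus $|\bar p(t_0)|\lesssim\sum_{i>j}|\alpha_i|$, and these amplitudes are constant during the session. So the average of $|\bar p(t_0)|$ over the sessions of level $j$ in a frame is at most an absolute constant $\kappa_1$.

Take $\Lambda=16\kappa_1$. By Markov's inequality, at most one sixteenth of these sessions end with an activation. The budget is respected.

**3) The online radius.** Fix $t$. Let $j$ be the fastest level whose current or previous session is coarse. If there is no such level, then $|\bar p(t)|=O(1)$ by Step 1.

Otherwise, the levels $i\le j$ contribute $O(1)$ in total. At the start $t_0$ of that coarse session,
$$\Big|\sum_{i>j}\bar p_i(t_0)\Big|=|\bar p(t_0)|<\Lambda.$$
Since then, this sum has changed by $O\big(J\tau_j\sum_{i>j}\varepsilon_i\big)=O(1)$. Hence $|\bar p(t)|\le\Lambda+O(1)$. As $\|x\|/m=O(1)$ and $\sum_j|p_j-\bar p_j|=O(1)$, this proves (i).

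**4) Forcing motion on one level.** Now fix a planned policy, a frame, and any history of the uncertainty before that frame. Suppose, for a contradiction, that every continuation keeps $\|Dx\|\le m/500$ throughout the frame. Then all state coordinates are bounded by $m^2$ there.

Call a window of level $j$ *free* if fine sensor $j$ is not scheduled in it. Consider a free window in the frame, starting at $t_0$, and any continuation of the history up to $t_0$. Write $\tau=\tau_j$, $\varepsilon=1/\tau$ and $\lambda=1+\varepsilon$. We construct two runs in this window.

Run A has zero noise. Run B has a single process disturbance $\theta\in[0,q_w]$, which acts on $s_j$ at time $t_0$. We choose $\theta$ through nested intervals $\Theta_t$ satisfying
$$\Theta_{t_0+1}=[0,q_w],\qquad\lambda^{t-t_0-1}|\Theta_t|\le1.$$
At time $t$, the coarse sensors report the noise-free values that correspond to the left endpoint of $\Theta_t$. For every $\theta\in\Theta_t$, this needs measurement errors of size at most one. No other state depends directly on $s_j$, and fine sensor $j$ is asleep. Thus all surviving values of $\theta$ give the same measurements and inputs.

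If $\lambda^{t-t_0}|\Theta_t|\le1$, keep the interval. Otherwise call $t$ a *cut time*. The possible values of $s_j(t)$ then fill an interval of length greater than $1/\lambda$. On one of its two outer quarters,
$$|s_j(t)-s_j^{\rm A}(t)|\ge\frac1{4\lambda}\ge\frac15.$$
Let $\Theta_{t+1}$ be the corresponding quarter of $\Theta_t$. At the end of the window, choose any surviving $\theta$.

The first cut occurs within $2.1J\tau$ steps, and consecutive cuts are between $\tau$ and $2\tau$ steps apart. So the window contains at least $J/2$ cuts.

Let $\Delta$ denote the difference between the two runs, and let $t_e$ be the last instant of the window. At each cut time $t$, (9) gives
$$\frac15\le|\Delta s_j(t)|\le\varepsilon\sum_{k=t}^{t_e-1}\lambda^{-(k-t)}|\Delta p_j(k)|+2m^2\lambda^{-(t_e-t)}.$$
Sum over the cuts and use $\lambda^\tau\ge2$. This yields
$$\frac J{10}\le2\varepsilon\sum_k|\Delta p_j(k)|+4m^2.$$
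The window has length $4J\tau$, so the average of $|\Delta p_j|$ over it is at least $1/100$.

In either run, $\varepsilon p_j=x_{j3}^+-x_{j3}$. The average of $p_j$ over the window is therefore $O(m^2/J)=O(1/m)$. It follows that
$$\operatorname{avg}\,\max(p_j^{\rm A},p_j^{\rm B})\ge\frac1{200}-O(1/m).\tag{15}$$
In a window that is not free, run A alone gives $\operatorname{avg}p_j^{\rm A}\ge-O(1/m)$.

**5) Aligning the levels.** For a window $I$ of level $j$ and $i\le j$, let $\phi_i(I)$ be the fraction of the level-$i$ windows in $I$ that are free. These fractions do not depend on the uncertainty, because the schedule is planned.

We claim the following, for an absolute constant $\kappa_2$. After any continuation up to the start of $I$, some further continuation achieves
$$\sum_{i\le j}p_i(t)\ge\frac1{200}\sum_{i\le j}\phi_i(I)-\frac{\kappa_2j}{m}\tag{16}$$
at some $t\in I$.

Regard single instants as windows of level zero, for which the claim is trivial. Let $j\ge1$. In any continuation, $p_j$ changes by $O(m^2\varepsilon_j)$ per step. Across a window of level $j-1$, it thus changes by $O(1/m)$.

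Average over the level-$(j-1)$ windows $I'\subset I$, using Step 4. The average of $\phi_i(I')$ is $\phi_i(I)$ for $i<j$. Hence there are a window $I'$, with first instant $t'$, and one of the runs of Step 4 such that
$$p_j(t')+\frac1{200}\sum_{i<j}\phi_i(I')\ge\frac1{200}\sum_{i\le j}\phi_i(I)-O(1/m).$$
Follow that run until $t'$, and then apply the induction hypothesis in $I'$. The value of $p_j$ falls by at most $O(1/m)$ there. This proves (16).

Finally, take $I$ to be the whole frame. It contains $T/(4J\tau_i)$ windows of level $i$ and at most $T/(16J\tau_i)$ activations of fine sensor $i$. Hence $\phi_i(I)\ge3/4$ for every $i$. By (16), some continuation gives
$$\|Dx(t)\|\ge\frac{3m}{800}-\kappa_2>\frac m{500},$$
which is a contradiction.

So, after every history, some continuation leaves the ball during the next frame. Concatenating these continuations proves (ii). ∎
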